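\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\I{\mathbb{I}}
\def\N{\mathcal{N}}
\def\G{\mathcal{G}}
\def\one{\mathbf{1}}
\def\dd{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!| #1|\!|\!|}

\title{Convergence of Random Lotka--Volterra Dynamics\\ up to the Optimal Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lotka--Volterra system with random interactions is a standard model of a large ecosystem. For independent Gaussian interactions of variance $g^2/n$ among $n$ species, statistical physics predicts that the community settles at a unique equilibrium whenever $g<\sqrt2$, unless the mean interaction is so cooperative that it explodes. Existing proofs rely on a negative definite symmetric part and stop at $g=1/\sqrt2$. We prove the prediction for all $g<\sqrt2$. With probability $1-e^{-cn}$, there is exactly one uninvadable equilibrium, its abundances follow the predicted truncated Gaussian law, and the trajectory from a prescribed initial state converges to it as $t\to\infty$ at fixed $n$. We also locate the boundary of the explosive phase exactly. The main tool comes from the theory of deep ReLU networks. We view the surviving species as an activation pattern, and show that long products of the interaction matrix remain stable when this pattern is changed on a small, time-dependent set.
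\end{abstract}

\section{Introduction}

Since the work of May \cite{may}, random matrices have been used to ask when a large ecological community is stable. The usual nonlinear model is the Lotka--Volterra system
\begin{equation}\label{eq:LV}
\dot x_i=x_i\Big(1-x_i+\sum_{j=1}^nW_{ij}x_j-\frac{\mu}{n}\sum_{j=1}^nx_j\Big),\qquad i=1,\dots,n.
\end{equation}
Here $x_i$ is the abundance of species $i$, the $W_{ij}$ are independent $\N(0,g^2/n)$ variables, and $\mu\in\R$ is the mean strength of competition. A positive fraction of the species dies out. Which ones survive depends on all of $W$, so May's linear analysis does not apply directly.

Physicists have obtained the phase diagram by non-rigorous mean-field and cavity methods \cite{opper,bunin,galla}. For $g<\sqrt2$ and $\mu$ above an explicit negative value, they predict convergence to a unique equilibrium. Below that value of $\mu$ they predict unbounded growth. For $g>\sqrt2$ they predict unbounded growth or persistent fluctuations, depending on $\mu$.

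The rigorous theory, surveyed in \cite{survey}, covers half of the predicted range of $g$. It uses Volterra's Lyapunov function, which decreases along all trajectories when $(W+W^\top)/2\prec I$ and $\mu\ge0$. The top eigenvalue of $(W+W^\top)/2$ tends to $\sqrt2\,g$, so the argument requires $g<1/\sqrt2$ \cite{clenet,gueddari}. This leaves the following question.

\medskip
\emph{Does the random Lotka--Volterra system have a unique uninvadable equilibrium, and converge to it, in the whole predicted range $g<\sqrt2$?}
\medskip

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Range & Conclusion & Initial state & Status\\
\midrule
\cite{opper,bunin,galla} & $g<\sqrt2$ & uniqueness, abundance law, convergence & typical & prediction\\
Clenet et al.\ \cite{clenet} & $g<1/\sqrt2$ & uniqueness, convergence & arbitrary & proof\\
Gueddari et al.\ \cite{gueddari} & $g<1/\sqrt2$ & abundance law & -- & proof\\
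\textbf{This paper} & $g<\sqrt2$ & uniqueness, abundance law, convergence & independent of $W$ & proof\\
\bottomrule
\end{tabular}
\caption{Results on \eqref{eq:LV} with independent Gaussian interactions of variance $g^2/n$.}
\label{tab}
\end{table}

We answer it affirmatively. For $\mu=0$, the uninvadable equilibria are the solutions of $x=\mathrm{ReLU}(\one+Wx)$, so the survivors form the activation pattern of a ReLU network with tied weights. In their study of gradient descent, Li, Lei, Guo and Ying \cite{li} avoid bounds exponential in the depth by controlling activation patterns near a reference model. Nearby patterns differ on a sparse set, and a product of random layers is small when restricted to sparse sets on both sides. We carry this idea over to continuous time and an infinite horizon. Our contributions are as follows.

\begin{enumerate}[leftmargin=*]
\item We show that a reference equilibrium attracts a neighborhood whose size per species does not shrink with $n$ (Theorem~\ref{thm:local} and Remark~\ref{rem:local}).
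\item We show that for all $g<\sqrt2$, Volterra's function decreases, up to a small error, along a trajectory started independently of $W$. Such a trajectory reaches the attracting neighborhood in bounded time (Theorem~\ref{thm:global} and Remark~\ref{rem:global}).
\item We deduce uniqueness, the abundance law, convergence, and the boundary of the explosive phase (Theorem~\ref{thm:main} and Table~\ref{tab}). The constant $\sqrt2$ cannot be increased (Theorem~\ref{thm:sharp}).
\end{enumerate}

\section{Related Works}

\subsection{Random Lotka--Volterra systems}
The Lyapunov criterion for global stability goes back to Volterra, Goh \cite{goh}, and Takeuchi and Adachi \cite{takeuchi}. Clenet, Massol and Najim \cite{clenet} applied it to independent interactions and derived the abundance law heuristically. The law was proved by approximate message passing for symmetric interactions \cite{akjouj} and for elliptic ones, which include the independent case \cite{gueddari}. Both works stay within the range of the Lyapunov criterion. Ros et al.\ \cite{ros} used the Kac--Rice formula and replicas to count equilibria in the phase with many equilibria. Our Appendix~\ref{app:phase} contains a rigorous first-moment computation of that kind. We know of no earlier proof of convergence for any fixed $g\in(1/\sqrt2,\sqrt2)$.

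\subsection{Activation patterns and Gaussian conditioning}
Our Lemmas~\ref{lem:power} and~\ref{lem:sparse} adapt two estimates from Appendix A of \cite{li}. One bounds a matrix product by splitting a vector into sparse pieces, and the other bounds a product placed between two sparse matrices. Those estimates refine ideas of Allen-Zhu, Li and Song \cite{als} and Zou et al.\ \cite{zou}. Related bounds for tied weights over a finite horizon appear in \cite{rnn}. We handle the reuse of $W$ by Gaussian conditioning, as in Bolthausen \cite{bolthausen}. Following a finite-time mean-field analysis by a local analysis is the strategy of Celentano, Fan and Mei \cite{cfm}. Transferring results from a planted model, by showing that an algorithm returns to the planted point, was used by Huang \cite{huang}. In those two works the local step rests on convexity or concavity of a free energy, whereas \eqref{eq:LV} is not a gradient system.

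\section{Preliminaries}

\paragraph{Notation}
Inner products and norms of vectors are normalized: $\ip uv=n^{-1}\sum_iu_iv_i$ and $\|u\|^2=n^{-1}\sum_i|u_i|^2$. For a matrix, $\|\cdot\|$ is the operator norm. Scalar functions and products act on vectors coordinatewise, and $u_\pm=\max\{\pm u,0\}$. We write $P_A$ for the projection on the coordinates in $A$, and $u_A=P_Au$. The empirical law of $u$ is $n^{-1}\sum_i\delta_{u_i}$, and $\mathsf W_2$ is the quadratic Wasserstein distance. The variable $Z$ is standard normal, with distribution function $\Phi$. Unless indicated otherwise, $C$ denotes a constant depending only on $g$ and on $b$ below.

\begin{assumption}\label{ass:W}
The entries of $W\in\R^{n\times n}$ are independent $\N(0,g^2/n)$ variables, with $g>0$ fixed.
\end{assumption}

\begin{assumption}\label{ass:init}
The initial state $x(0)$ is a deterministic point of $[1/b,b]^n$, with $b\ge1$ fixed.
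\end{assumption}

\begin{definition}[Uninvadable equilibrium]
A vector $x\ge0$ is an uninvadable equilibrium if the bracket in \eqref{eq:LV} vanishes when $x_i>0$ and is nonpositive when $x_i=0$. Equivalently, $x=z_+$ with $z=(1-\mu\ip\one x)\one+Wx$.
\end{definition}

Every limit of a positive solution is of this kind. For $g<\sqrt2$ there is a unique $a_*>0$ with $\E(a_*+Z)_+^2=g^{-2}$, because the left side is increasing in $a_*$ and equals $1/2$ at zero. Set
\[
s=1/a_*,\quad \varphi_*=\Phi(a_*),\quad m_*=\E(1+sZ)_+,\quad q=\E(1+sZ)_+^2=s^2/g^2,\quad \varrho=g\sqrt{\varphi_*}.
\]
Gaussian integration by parts gives $q=m_*+s^2\varphi_*=m_*+\varrho^2q$. Hence $\varrho<1$.

\begin{definition}[Reference model]
A vector $z\in\R^n$ is \emph{$\kappa$-typical} if its empirical law is within $\kappa$ of $\N(1,s^2)$ in $\mathsf W_2$. For $z_+\ne0$, the \emph{planted law} $\P_z$ is the Gaussian law of $W$ conditioned on $z=\one+Wz_+$. Under $\P_z$ we write $x^*=z_+$ and $S=\{i:z_i>0\}$.
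\end{definition}

We say that an event holds \emph{with overwhelming probability} (w.o.p.) if there are $\kappa,c,n_0>0$ such that its $\P_z$-probability is at least $1-e^{-cn}$ for all $n\ge n_0$ and all $\kappa$-typical $z$. These constants depend only on $g$, $b$ and the numerical parameters declared fixed. Volterra's function is
\[
V(x)=\frac1n\sum_iV_i(x_i),\qquad V_i(x_i)=\int_{x_i^*}^{x_i}\frac{\xi-x_i^*}{\xi}\dd\xi\ \ge0 .
\]

\paragraph{Decomposition of the problem}
We first take $\mu=0$ and work under $\P_z$. There we show that small values of $V$ force convergence, and then that the trajectory reaches such values. Finally we remove the planting and restore $\mu$.

\section{Main Results}

Sections~\ref{sec:local} and~\ref{sec:global} concern the reference model. Section~\ref{sec:phase} states the results for the original system.

\subsection{Local Analysis}\label{sec:local}

\begin{theorem}\label{thm:local}
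Let $g<\sqrt2$ and $\mu=0$. There are $\varepsilon_0,C_1>0$, depending only on $g$, such that w.o.p.\ the following holds. Every positive solution of \eqref{eq:LV} with $V(x(0))\le\varepsilon_0$ exists for all $t\ge0$, satisfies $V(x(t))\le C_1V(x(0))$, and converges to $x^*$.
\end{theorem}

\begin{remark}[Control of activation patterns]\label{rem:local}
The initial state here may depend on $W$, and a small positive fraction of the species may be far from equilibrium. Linearization alone cannot handle such states. Nor can one multiply operator norms, since $\|P_SWP_S\|\approx2\varrho$ may exceed $1$.

Most survivors respond to the perturbation $W(x-x^*)$ through a linear filter $\G$ of norm at most one, and most extinct species barely respond. The powers $(\G W)^k$ decay geometrically because $\varrho<1$. The remaining species form a sparse set $A(t)$ and respond nonlinearly, with gain at most one. They feed back on each other through the operators $P_AW(\G W)^kP_A$, which are small for all sparse sets $A(t)$ simultaneously. This is the mechanism of \cite{li}, with passes through the feedback loop in the role of layers. The proof is in Appendix~\ref{app:local}.
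\end{remark}

\subsection{Global Analysis}\label{sec:global}

\begin{theorem}\label{thm:global}
Let $g<\sqrt2$ and $\mu=0$, and let Assumption~\ref{ass:init} hold. Then w.o.p.\ the solution of \eqref{eq:LV} exists for all $t\ge0$ and converges to $x^*$.
\end{theorem}

\begin{remark}[Proof sketch]\label{rem:global}
Over a bounded time interval, the trajectory can be approximated using a bounded number of multiplications by $W$. On the span of the vectors involved, $W$ acts like a fresh Gaussian matrix. This gives
\[
\frac{\mathrm d}{\mathrm dt}V\le-\frac{1-\varrho^2}{2}\,\|x-x^*\|^2+\text{small error}
\]
along an approximating trajectory. The error prevents us from letting $t\to\infty$, but the inequality suffices to reach the neighborhood in Theorem~\ref{thm:local}. The proof is in Appendix~\ref{app:global}.
\end{remark}

\subsection{The phase diagram}\label{sec:phase}

\begin{theorem}\label{thm:main}
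Let Assumptions~\ref{ass:W} and~\ref{ass:init} hold with $g<\sqrt2$, and fix $\kappa>0$. There is $c>0$ such that for all large $n$, with probability at least $1-e^{-cn}$, the following statements hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The equation $z=\one+Wz_+$ has exactly one solution, and it is $\kappa$-typical. Put $x^*=z_+$ and $m_n=\ip\one{x^*}$, so that $|m_n-m_*|\le\kappa$.
\item For every $\mu>-1/m_n$, the only uninvadable equilibrium of \eqref{eq:LV} is $x^*/(1+\mu m_n)$. The solution exists for all $t\ge0$ and converges to it.
\item For every $\mu<-1/m_n$, there is no uninvadable equilibrium, and the solution blows up in finite time.
\item For $\mu=0$, the conclusion of Theorem~\ref{thm:local} holds.
\end{enumerate}
\end{theorem}

In particular, the fraction of survivors tends to $\varphi_*$ in probability, and the boundary of the explosive phase tends to $\mu=-1/m_*$.

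\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{ass:W} hold with $g\ge\sqrt2$, let $\mu=0$, and fix $R>0$. There is $c>0$ such that for all large $n$, with probability at least $1-e^{-cn}$, no uninvadable equilibrium has $\|x\|\le R$. Hence no positive solution converges to a point of this ball.
\end{theorem}

\begin{remark}[Comparison and scope]
For $g<1/\sqrt2$ and suitable $\mu$, the result of \cite{clenet} covers all positive initial states at once. Theorem~\ref{thm:main} doubles the range of $g$ and covers each initial state chosen independently of $W$. By Fubini's theorem, it covers all but an exponentially small fraction of $[1/b,b]^n$ under any fixed probability measure. It does not exclude exceptional initial states that are adapted to $W$ and far from equilibrium. We make no claim about the dynamics for $g>\sqrt2$ and $\mu>0$.
\end{remark}

\section{Conclusion and Future Work}

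We proved the predicted convergence of the Lotka--Volterra system with independent Gaussian interactions for all $g<\sqrt2$. Sparse control of activation patterns is the step that turns a finite-time mean-field estimate into a statement about $t\to\infty$.

Three questions remain. The first is whether the equilibrium attracts every positive initial state in this range. The second concerns interactions with correlation $\gamma$ between $W_{ij}$ and $W_{ji}$, for which the predicted threshold is $\sqrt2/(1+\gamma)$ \cite{bunin}. The third is whether the Gaussian assumption can be removed.

\appendix

\section{Technical Lemmas}

We use three standard facts (see, e.g., \cite{vershynin}).
\begin{itemize}[leftmargin=*]
\item An $L$-Lipschitz function of a standard Gaussian vector exceeds its median by $t$ with probability at most $e^{-t^2/(2L^2)}$.
\item The unit sphere of a $k$-dimensional real space has a $1/2$-net of size at most $5^k$. The norm of a linear map is at most twice its maximum on such a net.
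\item For fixed $t>0$, the unconditioned matrix satisfies $\|W\|\le2g+t$ except with exponentially small probability.
\end{itemize}
In Appendices A--C we assume $g<\sqrt2$ and $\mu=0$.

\subsection{Properties of the Reference Model}

Put $e_0=x^*/\|x^*\|$. Under $\P_z$, the vector $\xi_0=We_0/g=(z-\one)/(g\|x^*\|)$ is deterministic, and the restriction of $W$ to $e_0^\perp$ has its unconditioned law. For $\kappa$-typical $z$ we have $\|x^*\|=\sqrt q+O(\kappa)$, so the empirical law of $\xi_0$ is within $O(\kappa)$ of $\N(0,1)$. Since $3g<5$, it follows that w.o.p.\ $\|W\|\le5$. We use this bound without further comment.

A \emph{query scheme} of length $N$ is a sequence $v_1,\dots,v_N\in\R^n$ in which each $v_j$ is a measurable function of $Wv_1,\dots,Wv_{j-1}$. The scheme may depend on $z$.

\begin{lemma}\label{lem:query}
Fix $N$. For every query scheme of length $N$ there are orthonormal vectors $e_0,\dots,e_N$, whose span $E$ contains all the $v_j$, such that the vectors $\xi_j=We_j/g$, $1\le j\le N$, are independent $\N(0,I_n)$ under $\P_z$. Moreover, uniformly over schemes:
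\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For fixed $\varepsilon>0$, w.o.p.\ the empirical law of the rows of $(\xi_0,\dots,\xi_N)$ is within $\varepsilon$ of $\N(0,I_{N+1})$ in $\mathsf W_2$.
\item Let $\varrho_1=(1+\varrho)/2$. Then w.o.p.\ $\|P_SWv\|\le\varrho_1\|v\|$ for all $v\in E$. The failure probability is at most $e^{-c_0n}$, where $c_0=(1-\varrho)^2/(16g^2)$ does not depend on $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Gram--Schmidt to $e_0,v_1,\dots,v_N$. If $v_j$ lies in the span of the earlier basis vectors, choose $e_j$ orthogonal to them by a fixed measurable rule. Given $\xi_1,\dots,\xi_{j-1}$, the vector $e_j$ is determined, and by induction $W$ has its unconditioned law on the orthogonal complement of $e_0,\dots,e_{j-1}$. Thus $\xi_j$ is conditionally $\N(0,I_n)$. In particular, the law of the $\xi_j$ does not depend on the scheme.

(a) As $n\to\infty$ and $\kappa\to0$, the law of large numbers shows that the empirical law converges weakly in probability, together with its second moment. Hence the median of the $\mathsf W_2$ distance tends to zero. This distance is an $n^{-1/2}$-Lipschitz function of the Gaussian entries, so concentration applies.

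(b) In the same limit, the Gram matrix of $P_S\xi_0,\dots,P_S\xi_N$ converges in probability to
\[
\mathrm{diag}\big(\E[Z^2;Z>-a_*],\ \varphi_*,\dots,\varphi_*\big).
\]
Its first entry equals $\varphi_*-a_*\Phi'(a_*)\le\varphi_*$. Hence the median of $\|P_SW|_E\|$ is at most $\varrho+o(1)$. This norm is $gn^{-1/2}$-Lipschitz in the Gaussian entries, and concentration gives the claim.
\end{proof}

\begin{lemma}\label{lem:power}
There is $C_0=C_0(g)\ge1$ with the following property. For fixed $k$ and any deterministic complex diagonal matrix $D$ supported on $S$ with $\|D\|\le1$, w.o.p.\ $\|(DW)^k\|\le C_0\varrho_1^k$.
\end{lemma}

\begin{proof}
Let $v$ be a deterministic real unit vector. The real and imaginary parts of $(DW)^jv$, $0\le j<k$, form a query scheme. By Lemma~\ref{lem:query}(b), $\|(DW)^kv\|\le\varrho_1^k$ except with probability $e^{-c_0n}$.

Partition the coordinates into $N_0=N_0(g)$ blocks of size at most $c_0n/4$. The unit sphere of each block has a $1/2$-net of size at most $e^{c_0n/2}$. A union bound shows that w.o.p.\ $\|(DW)^kv\|\le2\varrho_1^k\|v\|$ for every real $v$ supported in one block. Split a general complex vector by blocks, and into real and imaginary parts. The Cauchy--Schwarz inequality gives the claim with $C_0=2\sqrt{2N_0}$.
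\end{proof}

\begin{remark}\label{rem:unplanted}
Omitting $e_0$, the same proofs give Lemma~\ref{lem:power} for the unconditioned matrix $W$ and any deterministic set $S$ with $|S|\le\varphi_*n$.
\end{remark}

\subsection{Properties of Sparse Perturbations}

Write $h(\alpha)=\sqrt{\alpha\log(e/\alpha)}$.

\begin{lemma}\label{lem:sparse}
Fix $k\ge0$ and $\alpha\in(0,1/2)$. Let $D_1,\dots,D_k$ be deterministic real diagonal matrices of norm at most one. Then w.o.p., for all sets $A,A'$ of size at most $\alpha n$,
\[
\|P_AWD_1W\cdots D_kWP_{A'}\|\le K_k\,h(\alpha),
\]
where $K_k$ depends only on $k$.
\end{lemma}

\begin{proof}
Write $h=h(\alpha)$. Take a $1/2$-net of the unit sphere on each support of size $\lfloor\alpha n\rfloor$, and let $\mathcal U$ be the union of these nets. Then $|\mathcal U|\le(5e/\alpha)^{\alpha n}\le e^{3nh^2}$.

Let $u,v\in\mathcal U$. The vector $v'=D_1W\cdots D_kWv$ is the last member of a query scheme of length $k+1$, and $\|v'\|\le5^k$. Expanding $v'$ in the basis of Lemma~\ref{lem:query} gives
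\[
|\ip u{Wv'}|\le g\,5^k\sum_{j=0}^{k+1}|\ip u{\xi_j}|.
\]
For $j\ge1$ we have $\ip u{\xi_j}\sim\N(0,1/n)$, so $|\ip u{\xi_j}|\le4h$ except with probability $2e^{-8nh^2}$. This allows a union bound over $u$, $v$ and $j$. For $j=0$, note that $\E[Z^2;F]=O(h^2)$ for every event $F$ of probability at most $\alpha$. Hence $|\ip u{\xi_0}|=O(h)+O(\kappa)$, which is $O(h)$ for small $\kappa$. Passing from the nets to the spheres costs a factor of $4$.
\end{proof}

For small $\delta>0$, divide the species into a core, a dead set and a boundary set:
\[
\mathcal C=\{i:\delta\le z_i\le1/\delta\},\qquad \mathcal D=\{i:z_i<-\delta\},\qquad \mathcal B=(\mathcal C\cup\mathcal D)^c.
\]
There is $C_g$ such that, with $\alpha=C_g\delta$, we have $|\mathcal B|\le\alpha n/2$ whenever $\kappa$ is small enough in terms of $\delta$. Define the causal filter
\[
(\G f)(t)=\int_0^t\Gamma(t')f(t-t')\dd t',\qquad \Gamma(t)=\mathrm{diag}\big(\I\{i\in\mathcal C\}\,z_ie^{-z_it}\big).
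\]
Its Fourier multiplier is $D(\omega)=\mathrm{diag}(\I\{i\in\mathcal C\}\,z_i/(z_i+\mathrm i\omega))$, so its norm on $L^2$ is at most one. For a measurable time-dependent set $A(\cdot)$, put $(P_Af)(t)=P_{A(t)}f(t)$.

\begin{lemma}\label{lem:filter}
Fix $k_0$ and a small $\delta>0$. Then w.o.p.\ the following bounds hold on $L^2([0,T];\R^n)$, for all $T$, all $k\le k_0$, $j\in\{0,1\}$, and all $A(\cdot)$ with $\sup_t|A(t)|\le\alpha n$:
\[
\|(\G W)^k\|\le2C_0\varrho_1^k,\qquad \|P_AW(\G W)^k\G^jP_A\|\le(K_k+1)\,h(\alpha)\big(3+\log(1/\delta)\big)^{k+1}.
\]
\end{lemma}

\begin{proof}
By causality it suffices to work on $[0,\infty)$. The function $D(\omega)$ is $\delta^{-1}$-Lipschitz, and $\|D(\omega)\|\le1/(\delta|\omega|)$. Its range therefore has arbitrarily fine nets of size independent of $n$. Apply Lemma~\ref{lem:power} on such a net, and use
\[
\|(DW)^k-(D'W)^k\|\le k5^k\|D-D'\|.
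\]
Plancherel's theorem gives the first bound.

The norm $\|\Gamma(t)\|$ is at most $1/\delta$ on $[0,\delta]$, at most $1/(et)$ on $[\delta,1/\delta]$, and at most $\delta e^{-\delta t}$ afterwards. Hence $\int_0^\infty\|\Gamma\|\le2+\log(1/\delta)$. Also, $\Gamma$ is $\delta^{-2}$-Lipschitz. It can thus be approximated in $L^1$, to any fixed accuracy, by a diagonal step function $\widetilde\Gamma$ whose number of steps is independent of $n$. Choose the accuracy so that $\int\|\widetilde\Gamma\|\le3+\log(1/\delta)$ and each operator $W(\G W)^k\G^j$ changes by at most $h(\alpha)$.

Apply Lemma~\ref{lem:sparse} to the finitely many tuples of values of $\widetilde\Gamma$. For all $t,t',t_1,\dots,t_k$ we obtain
\[
\|P_{A(t)}W\widetilde\Gamma(t_1)W\cdots\widetilde\Gamma(t_k)WP_{A(t')}\|\le K_kh(\alpha)\prod_{l=1}^k\|\widetilde\Gamma(t_l)\|.
\]
When $j=1$, the extra diagonal factor commutes with $P_{A(t')}$. Young's convolution inequality gives the second bound.
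\end{proof}

\section{Proofs for the Local Analysis}\label{app:local}

Put $y=x-x^*$ and $w=Wy$. Then $\dot x_i=x_i(z_i+w_i-x_i)$, and therefore
\begin{equation}\label{eq:Vi}
\dot V_i=y_i(w_i-y_i)-(z_i)_-x_i\le w_i^2/4-(z_i)_-x_i .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\emph{Choice of constants.} Let $L_0=2C_0/(1-\varrho_1)$. Choose $k_0$ and $\eta\in(0,1)$ so that
\[
\nu:=2C_0\varrho_1^{k_0}+12L_0\sqrt\eta\le\frac1{120L_0}.
\]
Let $\beta$ be the sum over $k<k_0$ of the second bound in Lemma~\ref{lem:filter}. Since $\alpha=C_g\delta$, we have $\beta\to0$ as $\delta\to0$. Fix $\delta$ with $\beta\le1/6$, and work on the event of that lemma. Put $\theta=\eta\delta$ and
\[
A(t)=\mathcal B\cup\{i:|y_i(t)|>\theta\}.
\]
If $i\in A(t)\setminus\mathcal B$, then $V_i\ge\theta^2/(2(\delta^{-1}+\theta))\ge\theta^2\delta/4$. Hence $|A(t)|\le\alpha n$ whenever $V(x(t))\le\varepsilon_1:=\alpha\theta^2\delta/8$.

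Consider an interval $[0,T]$ on which the solution exists and $V\le\varepsilon_1$. Write $V_0=V(x(0))$ and $\tn f^2=\int_0^T\|f(t)\|^2\dd t$.

\emph{Species in $A$.} For $i\in\mathcal B$ let $\widetilde V_i=V_i$. For other $i$, define $\widetilde V_i$ by inserting the factor $\I\{|\xi-x_i^*|>\theta\}$ into the integral that defines $V_i$. Then $0\le\widetilde V_i\le V_i$, and for almost every $t$,
\[
\frac{\mathrm d}{\mathrm dt}\widetilde V_i\le\I\{i\in A(t)\}\,y_i(w_i-y_i)\le\tfrac12\I\{i\in A(t)\}(w_i^2-y_i^2).
\]
Integrating and averaging over $i$ gives
\begin{equation}\label{eq:yA}
\tn{y_A}^2\le2V_0+\tn{w_A}^2.
\end{equation}

\emph{Dead species.} For $i\in\mathcal D$, \eqref{eq:Vi} gives $\delta\int_0^Tx_i\le V_i(x_i(0))+\int_0^Tw_i^2$. When $i\in\mathcal D\setminus A(t)$ we have $y_i^2\le\theta x_i$. Therefore
\begin{equation}\label{eq:dead}
\tn{y_{\mathcal D\setminus A}}^2\le\eta\,(V_0+\tn w^2).
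\end{equation}

\emph{Core species.} For $i\in\mathcal C$, let $v_i=y_i$ if $y_i\le0$, and $v_i=x_i^*\log(x_i/x_i^*)$ otherwise. This is a $C^1$ function of $x_i$, and
\[
\dot v_i=\min\{x_i,x_i^*\}(w_i-y_i),\qquad v_i^2\le2x_i^*V_i .
\]
Define $p_i$ and $f_i$ by $y_i=v_i+p_i$ and $\dot v_i=x_i^*(w_i-v_i+f_i)$. If $y_i>0$, then $f_i=-p_i$. If $y_i\le0$, then $p_i=0$ and $f_i=(y_i/x_i^*)(w_i-y_i)$. In both cases
\begin{equation}\label{eq:core}
|p_i|\le\min\{1,|y_i|/x_i^*\}\,|y_i|,\qquad |f_i|\le\min\{1,|y_i|/x_i^*\}\,(|w_i|+|y_i|).
\end{equation}
The minimum is at most $\eta$ when $i\notin A(t)$.

\emph{Closing the loop.} Off $\mathcal C$, set $v_i=f_i=0$ and $p_i=y_i$. Solving the linear equation for $v$ gives $v=v^0+\G(w+f)$, where $v_i^0(t)=e^{-x_i^*t}v_i(0)$ and $\tn{v^0}^2\le V_0$. Thus
\[
y=\G Wy+F_1+F_2,\qquad F_1=p_A+\G f_A,\qquad F_2=v^0+p_{A^c}+\G f_{A^c}.
\]
From \eqref{eq:yA}--\eqref{eq:core} and $\tn w\le5\tn y$,
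\[
\tn{p_A}+\tn{f_A}\le3\big(\tn{w_A}+\sqrt{V_0}\big),\qquad \tn{F_2}\le2\sqrt{V_0}+12\sqrt\eta\,\tn y.
\]
Iterating the equation for $y$ yields
\[
y=(\G W)^{k_0}y+\sum_{k<k_0}(\G W)^k(F_1+F_2).
\]
We estimate this identity, and then its image under $P_AW$, by Lemma~\ref{lem:filter}. The sparse bound is used for $F_1$ in the second estimate. We get
\begin{align*}
\tn y&\le\nu\tn y+3L_0\tn{w_A}+5L_0\sqrt{V_0},\\
\tn{w_A}&\le5\nu\tn y+10L_0\sqrt{V_0}+3\beta\big(\tn{w_A}+\sqrt{V_0}\big).
\end{align*}
Hence $\tn y\le6L_0\tn{w_A}+10L_0\sqrt{V_0}$ and $\tn{w_A}\le10\nu\tn y+21L_0\sqrt{V_0}$. Since $60L_0\nu\le1/2$, we conclude that $\tn y^2\le CV_0$, with $C$ independent of $T$.

By \eqref{eq:Vi}, $V(x(t))\le V_0+\tn w^2/4\le C_1V_0$ on $[0,T]$, for some $C_1\ge1$. Take $\varepsilon_0=\varepsilon_1/(2C_1)$. By continuity, $V$ never reaches $\varepsilon_1$. The solution is therefore bounded, and exists for all time. Finally, $\|y(t)\|^2$ is integrable on $[0,\infty)$ and has a bounded derivative, so it tends to zero.
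\end{proof}

\section{Proofs for the Global Analysis}\label{app:global}

\begin{lemma}\label{lem:L2}
There is $C_*=C_*(g,b)$ such that for every fixed $T$, w.o.p.\ the solution exists on $[0,T]$ and $\int_0^T\|x(t)-x^*\|^2\dd t\le C_*$.
\end{lemma}

\begin{proof}
\emph{Step 1: a clipped flow.} Let $K\ge b$, and let $[\,\cdot\,]_K$ denote clipping to $[-K,K]$. Define $\hat x$ by
\[
\frac{\mathrm d}{\mathrm dt}\hat x=\hat x\,([\zeta]_K-\hat x),\qquad \zeta=\one+W\hat x,\qquad \hat x(0)=x(0).
\]
This flow stays in $(0,K]^n$. On $[0,K]^n$ its vector field is bounded by $2K^2$ and is $8K$-Lipschitz in $\|\cdot\|$. The Euler scheme with step at most $1/(2K)$ stays in this cube. As the step tends to zero, it approximates $\hat x$ on $[0,T]$, uniformly in $n$. Its iterates form a query scheme.

By Lemma~\ref{lem:query}(a), the following therefore holds w.o.p.\ for any fixed $\varepsilon>0$. For all $t\le T$, the joint empirical law of $(Wx^*,W\hat x(t))$ is within $\varepsilon$, in $\mathsf W_2$, of the centered Gaussian law whose covariance is $g^2$ times the Gram matrix of $x^*$ and $\hat x(t)$. Below, $o(1)$ denotes terms that tend to zero as $\varepsilon,\kappa\to0$ with $K$ and $T$ fixed, uniformly in $t$ and $n$.

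Put $r=\|\hat x\|$ and $\hat y=\hat x-x^*$. The function $\Psi(Q)=\E(1+g\sqrt QZ)_+^2$ has derivative $g^2\Phi(1/(g\sqrt Q))$, so it is concave. Also $\Psi(q)=q$ and $\Psi'(q)=\varrho^2$. Hence $\|\zeta_+\|^2=\Psi(r^2)+o(1)\le q+\varrho^2(r^2-q)+o(1)$, and
\begin{equation}\label{eq:mf1}
\ip{\hat x}{\zeta_+-\hat x}\le\tfrac12\big(\|\zeta_+\|^2-r^2\big)\le-\tfrac12(1-\varrho^2)(r^2-q)+o(1).
\end{equation}
Since $x^*=(\one+Wx^*)_+$, Gaussian integration by parts gives $\ip{x^*}{W\hat y}=\varrho^2\ip{x^*}{\hat y}+o(1)$. As $\zeta=z+W\hat y$ and $\ip{x^*}{z-x^*}=0$, we obtain
\begin{equation}\label{eq:mf2}
\ip{x^*}{\zeta-\hat x}=-(1-\varrho^2)\ip{x^*}{\hat y}+o(1).
\end{equation}

\emph{Step 2: the clipping error.} The left side of \eqref{eq:mf1} bounds the derivative of $\ip\one{\hat x}\ge0$ from above. Hence $\int_0^Tr^2\le C(1+T)$. Next,
\[
\frac{\mathrm d}{\mathrm dt}r^2=2\ip{\hat x^2}{[\zeta]_K-\hat x}\le\ip\one{([\zeta]_K)_+^3}\le\E(1+grZ)_+^3+o(1)\le C(1+r^3).
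\]
So the derivative of $\sqrt{1+r^2}$ is at most $C(1+r^2)$, which gives $r\le C(1+T)$ on $[0,T]$. These constants do not depend on $K$, once $\varepsilon$ and $\kappa$ are small enough. Gaussian tail bounds now give
\begin{equation}\label{eq:chi}
\chi:=\sup_{t\le T}\|\zeta-[\zeta]_K\|\le C_Te^{-c_TK^2}+o(1),
\end{equation}
with $C_T,c_T>0$ independent of $K$.

\emph{Step 3: decrease of $V$.} Subtract \eqref{eq:mf2} from \eqref{eq:mf1}, and use $r^2-q=\|\hat y\|^2+2\ip{x^*}{\hat y}+o(1)$. This gives
\[
\frac{\mathrm d}{\mathrm dt}V(\hat x)=\ip{\hat y}{[\zeta]_K-\hat x}\le-\tfrac12(1-\varrho^2)\|\hat y\|^2+C_T\chi+o(1).
\]
Since $V_i(x_i)\le(x_i-x_i^*)^2/x_i$, we have $V(x(0))\le C$. Take $K$ large and then $\varepsilon,\kappa$ small. We get $\int_0^T\|\hat y\|^2\le C$, with $C$ independent of $T$.

\emph{Step 4: comparison with the true flow.} Put $d=x-\hat x$ and
\[
H_i=x_i-\hat x_i-\hat x_i\log\frac{x_i}{\hat x_i}=\int_{\hat x_i}^{x_i}\frac{\xi-\hat x_i}{\xi}\dd\xi,\qquad H=\frac1n\sum_iH_i.
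\]
Then $\dot H_i=([\zeta_i]_K-\hat x_i)H_i+d_i\frac{\mathrm d}{\mathrm dt}\log(x_i/\hat x_i)$, so
\[
\dot H\le KH+\ip d{Wd}-\|d\|^2+\chi\|d\|.
\]
Let $J=\{i:x_i>4K\}$. On $J$ we have $H_i\ge K\ge1$, so $|J|\le nH$. Off $J$ we have $d_i^2\le8KH_i$. Fix $\alpha_0$ with $K_0h(\alpha_0)\le1/4$, and work on the event of Lemma~\ref{lem:sparse} with $k=0$ and $\alpha=\alpha_0$. As long as $H\le\alpha_0$,
\[
\ip d{Wd}\le\tfrac14\|d_J\|^2+10\|d_J\|\|d_{J^c}\|+5\|d_{J^c}\|^2\le\tfrac12\|d\|^2+840KH.
\]
Hence $\dot H+\frac14\|d\|^2\le841KH+\chi^2$. Since $H(0)=0$, Gronwall's inequality gives
\[
H(t)+\frac14\int_0^t\|d\|^2\le T\chi^2e^{841KT}.
\]
By \eqref{eq:chi}, the right side is less than $\alpha_0$ if we take $K$ large and then $\varepsilon,\kappa$ small. By continuity, $H<\alpha_0$ throughout. Thus $x$ stays bounded and exists on $[0,T]$, and $\int_0^T\|d\|^2\le4\alpha_0$. Together with Step 3, this proves the lemma.
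\end{proof}

A small value of $\|x-x^*\|$ does not by itself make $V$ small, since a few survivors may have exponentially small abundances. The next lemma gives them time to recover.

\begin{lemma}\label{lem:entry}
There is $T=T(g,b)$ with the following property. If $\|W\|\le5$, $z$ is $1$-typical and $\int_0^T\|x-x^*\|^2\le C_*$, then $V(x(t))\le\varepsilon_0$ for some $t\le T$.
\end{lemma}

\begin{proof}
Consider a window $[t_0,t_1]\subset[0,T]$, and choose $t$ in it with $\|y(t)\|^2\le C_*/(t_1-t_0)$. We claim that for every $i$,
\begin{equation}\label{eq:minV}
\min_{[t_0,t_1]}V_i\le|y_i(t)|\big(1+2x_i^*+2|\log x_i(t_0)|\big).
\end{equation}
If $x_i(t)\ge x_i^*/2$, then $V_i(x_i(t))\le|y_i(t)|$. Otherwise $x_i^*<2|y_i(t)|$, and there are two cases. If $x_i(t_0)\ge x_i^*$, then $x_i$ equals $x_i^*$ at some time in the window, and the minimum is zero. If $x_i(t_0)<x_i^*$, then
\[
V_i(x_i(t_0))\le x_i^*\log\big(x_i^*/x_i(t_0)\big)\le x_i^*\big(x_i^*+|\log x_i(t_0)|\big).
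\]
This proves \eqref{eq:minV}.

The derivative of $\log x$ is $w-y-z_-$, so $\|\log x(t_0)\|\le C(1+t_0)$. Combining \eqref{eq:Vi}, \eqref{eq:minV} and the Cauchy--Schwarz inequality,
\[
V(x(t_1))\le\frac{C(1+t_0)}{\sqrt{t_1-t_0}}+7\int_{t_0}^{t_1}\|y\|^2.
\]
Take $\lceil14C_*/\varepsilon_0\rceil$ consecutive windows, each so long that the first term is at most $\varepsilon_0/2$. Let $T$ be the end of the last one. On at least one window the second term is at most $\varepsilon_0/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Apply Lemma~\ref{lem:L2} with the value of $T$ from Lemma~\ref{lem:entry}. Then apply Theorem~\ref{thm:local} from a time at which $V\le\varepsilon_0$.
\end{proof}

\section{Proofs on the Phase Diagram}\label{app:phase}

In this section $W$ has its unconditioned law. The first lemma uses a sign symmetry familiar from the average-case analysis of complementarity problems \cite{todd}.

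\begin{lemma}\label{lem:exist}
Let $g<\sqrt2$. For large $n$, with probability at least $1-e^{-cn}$, the equation $z=tWz_+$ has no nonzero solution for any $t\in[0,1]$, and the equation $z=\one+Wz_+$ has a solution.
\end{lemma}

\begin{proof}
Suppose $z=tWz_+$ with $z\ne0$, and let $S=\{i:z_i>0\}$. Then $S\ne\emptyset$. The principal submatrix $W_{SS}$ has a real eigenvalue at least $1$, with an eigenvector $v$ such that $v>0$ and $W_{S^cS}v\le0$.

Fix $S$. Almost surely the eigenvalues of $W_{SS}$ are simple, and $W_{S^cS}v$ has no zero coordinate for any real eigenvector $v$. Conjugation by a diagonal sign matrix preserves the law of $W$ and the spectrum of $W_{SS}$, and multiplies the vector $(v,W_{S^cS}v)$ by those signs. For each eigenvalue, at most two of the $2^n$ sign matrices produce the required inequalities. So the probability of a nonzero solution is at most
\[
2n\cdot2^{-n}\sum_{S\ne\emptyset}\P\big(W_{SS}\text{ has spectral radius at least }1\big).
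\]
Since $\varphi_*>1/2$, all but an exponentially small fraction of the sets $S$ have $|S|\le\varphi_*n$. For these, apply Remark~\ref{rem:unplanted} with $D=P_S$ and a fixed $k$ such that $C_0\varrho_1^k<1$. This proves the first assertion.

On that event, the solutions of $z=t(\one+Wz_+)$ with $t\in[0,1]$ form a bounded set. Otherwise, normalizing and passing to a limit would give a nonzero solution of $z=tWz_+$. Schaefer's theorem states that a continuous map $F:\R^n\to\R^n$ has a fixed point if the solutions of $z=tF(z)$, $t\in[0,1]$, form a bounded set. The second assertion follows.
\end{proof}

\begin{lemma}\label{lem:count}
Let $g<\sqrt2$ and fix a small $\kappa>0$. There is $c>0$ such that the following hold for large $n$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item With probability at least $1-e^{-cn}$, every solution of $z=\one+Wz_+$ is $\kappa$-typical, and $z=-\one+Wz_+$ has no solution with $z_+\ne0$.
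\item For every measurable family of events $B(z)$,
\[
\P\big(\exists z:\ z=\one+Wz_+,\ W\in B(z)\big)\le e^{-cn}+Cn^2\sup_{z\ \kappa\text{-typical}}\P_z(B(z))^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the first moment.} For $\varsigma=\pm1$, consider the solutions of $z=\varsigma\one+Wz_+$ with $z_+\ne0$. Almost surely none has a zero coordinate. On each open orthant with $S=\{i:z_i>0\}\ne\emptyset$, the field $z-\varsigma\one-WP_Sz$ is affine in $z$, Gaussian and nondegenerate, and its derivative is almost surely invertible. The weighted Kac--Rice formula \cite[Theorems 6.2 and 6.4]{aw} gives
\begin{equation}\label{eq:KR}
\E\sum_z\I\{W\in B(z)\}=\int_{z_+\ne0}\frac{e^{-n\|z-\varsigma\one\|^2/(2\sigma^2)}}{(2\pi\sigma^2)^{n/2}}\;\E_z\big[|\det(I-W_{SS})|\,\I_{B(z)}\big]\dd z.
\end{equation}
Here the sum is over solutions, $\sigma=g\|z_+\|$, and $\E_z$ conditions on $Wz_+=z-\varsigma\one$. The formula for bounded continuous weights identifies two finite measures in $(z,W)$, so it holds for measurable weights too.

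Let $k=|S|$. Under the conditioning, $(I-W_{SS})z_S=\varsigma\one_S$. Write $I-W_{SS}$ in a Euclidean orthonormal basis whose first vector is parallel to $z_S$. Its first column has Euclidean length at most $1/\|z_+\|$. Its other columns are distributed as those of $I-G$, where $G$ is $k\times k$ with independent $\N(0,g^2/n)$ entries.

Let $Q$ be the sum of the squared cofactors of the first column. Then $\det(I-W_{SS})^2\le Q/\|z_+\|^2$. Given the other columns, $\det(I-G)$ has variance $g^2Q/n$, so $\E Q\le(n/g^2)\,\E\det(I-G)^2$. Distinct principal minors of $G$ are orthogonal in $L^2$. Therefore
\[
\E\det(I-G)^2=\sum_{j=0}^k\binom kj j!\Big(\frac{g^2}n\Big)^j\le Cn\,e^{2n\Delta(k/n)},\qquad \Delta(\varphi)=\frac12\int_0^\varphi\big(\log(g^2t)\big)_+\dd t.
\]
By Cauchy--Schwarz, the conditional expectation in \eqref{eq:KR} is at most $Cn\sigma^{-1}e^{n\Delta(k/n)}\P_z(B(z))^{1/2}$.

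Split the integral into the regions $e^{(j-1)/n}<\sigma\le e^{j/n}$, $j\in\mathbb Z$. On each region we may replace $\sigma$ by $e^{j/n}$, at the cost of a factor $e^2$. Put $a=\varsigma e^{-j/n}$ and $z=Y/|a|$. Summing over both signs, the first moment is at most
\begin{equation}\label{eq:sum}
Cn\sum_{a\in\{\pm e^{j/n}:\,j\in\mathbb Z\}}|a|\;\E_{Y\sim\N(a\one,I_n)}\Big[\I_{\mathcal E}\,e^{n\Delta(\varphi(Y))}\,\P_z(B(z))^{1/2}\Big].
\end{equation}
Here $\varphi(Y)$ is the fraction of positive coordinates of $Y$, and $\mathcal E=\{e^{-1/n}<g\|Y_+\|\le1\}$.

\emph{Step 2: the exponent.} For $\lambda>-1/2$, let $M(a,\lambda)=\E[e^{-\lambda(a+Z)^2};a+Z>0]$. On $\mathcal E$ we have $\sum_i(Y_i)_+^2=n/g^2+O(1)$. Chernoff's bound gives
\[
e^{n\Delta(\varphi)}\,\P\big(\mathcal E,\ \varphi(Y)=\varphi\big)\le e^{C|\lambda|+n\Theta(a,\varphi,\lambda)},
\]
where, with $\mathrm{Ent}$ the binary entropy,
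\[
\Theta(a,\varphi,\lambda)=\mathrm{Ent}(\varphi)+(1-\varphi)\log\Phi(-a)+\varphi\log M(a,\lambda)+\lambda/g^2+\Delta(\varphi).
\]
We claim that for each $(a,\varphi)\in\R\times[0,1]$ other than $(a_*,\varphi_*)$, some $\lambda$ makes $\Theta$ negative. Let $\mathrm{kl}$ denote the binary relative entropy.

Suppose first that $g^2\varphi\le1$. Then $\Theta(a,\varphi,0)=-\mathrm{kl}(\varphi\,\|\,\Phi(a))$, which is negative unless $\varphi=\Phi(a)$. If $\varphi=\Phi(a)$, then $\partial_\lambda\Theta(a,\varphi,0)=g^{-2}-\E(a+Z)_+^2$. This is nonzero unless $a=a_*$, so a small $\lambda$ of the appropriate sign works.

Suppose now that $g^2\varphi>1$, and take $\lambda=(g^2\varphi-1)/2>0$. Then $2M(0,\lambda)=(g^2\varphi)^{-1/2}$ and $\Delta(\varphi)=\frac\varphi2\log(g^2\varphi)-\lambda/g^2$. Hence
\[
\Theta(a,\varphi,\lambda)=-\mathrm{kl}(\varphi\,\|\,\Phi(a))+\varphi\log\frac{M(a,\lambda)/\Phi(a)}{M(0,\lambda)/\Phi(0)}.
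\]
There are three cases.
\begin{itemize}[leftmargin=*]
\item For $a>0$, the logarithm is negative. Indeed, the law of $a+Z$ conditioned to be positive has a strictly increasing likelihood ratio with respect to that for $a=0$.
\item For $a=0$, the logarithm vanishes, and $\mathrm{kl}(\varphi\,\|\,1/2)>0$ because $\varphi>g^{-2}>1/2$.
\item For $a<0$, use that $\Theta$ is concave in $a$. This holds because $\Phi(-a)$ and $M(a,\lambda)$ are convolutions of log-concave functions, hence log-concave by Pr\'ekopa's theorem. The derivative at $a=0$ is $\sqrt{2/\pi}\,\big(\sqrt\varphi/g-(1-\varphi)\big)$, which is positive since $\sqrt\varphi/g>1/2>1-\varphi$. So $\Theta(a,\varphi,\lambda)<\Theta(0,\varphi,\lambda)<0$.
\end{itemize}
This proves the claim.

\emph{Step 3: summation.} For large positive $a$, take $\lambda=1$. Both $\Phi(-a)$ and $M(a,1)$ are at most $e^{-a^2/3}$, so $\Theta\le C-a^2/3$. For large negative $a$, take $\lambda=-1/4$. Then $M(a,\lambda)\le e^{-a^2/2}$, and
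\[
\mathrm{Ent}(\varphi)+\Delta(\varphi)-\varphi a^2/4\le1/(8g^2)\quad\text{for all }\varphi\in[0,1].
\]
Since $\varphi\ge1/n$ on $\mathcal E$, we get $n\Theta\le-n/(8g^2)-a^2/4$. Hence, for a large constant $\bar a$, the terms of \eqref{eq:sum} with $|a|>\bar a$ have an exponentially small sum. The remaining weights $|a|$ sum to $O(n)$.

Choose a small open neighborhood $U$ of $(a_*,\varphi_*)$ on which $a>0$, $|1/a-s|<\kappa/2$ and $\Delta(\varphi)=0$. This is possible because $g^2\varphi_*<1$. By Step 2 and compactness, finitely many values of $\lambda$ suffice to make $\Theta$ uniformly negative on $([-\bar a,\bar a]\times[0,1])\setminus U$. So this region also contributes an exponentially small amount.

On $U$ we have $\varsigma=1$ and $e^{n\Delta}=1$. For such $a$, the vector $z=Y/a$ has independent $\N(1,a^{-2})$ coordinates. It is $\kappa$-typical except with exponentially small probability, as in Lemma~\ref{lem:query}(a). This proves (b). For (a), take $B(z)$ to be empty when $\varsigma=1$ and $z$ is $\kappa$-typical, and the whole space otherwise.
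\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B(z)$ be the event that the conclusion of Theorem~\ref{thm:local} or Theorem~\ref{thm:global} fails for $x^*=z_+$. After decreasing $\kappa$, we have $\P_z(B(z))\le e^{-cn}$ for all $\kappa$-typical $z$. By Lemmas~\ref{lem:exist} and~\ref{lem:count}, the following holds except with exponentially small probability. The equation $z=\one+Wz_+$ has a solution, and every solution is $\kappa$-typical and satisfies both conclusions.

In particular, every such $z_+$ is the limit of one and the same trajectory, namely the solution $X(\tau)$ of \eqref{eq:LV} with $\mu=0$ and $X(0)=x(0)$. So $z_+$ is unique, and hence so is $z$. This proves (a) and (d).

Now let $x$ be an uninvadable equilibrium for a general $\mu$, and put $u=1-\mu\ip\one x$. Then $x\ne0$ and $x=(u\one+Wx)_+$. Lemma~\ref{lem:exist} excludes $u=0$. Lemma~\ref{lem:count}(a), after division by $|u|$, excludes $u<0$. Hence $u>0$ and $x=ux^*$, which forces $u(1+\mu m_n)=1$. Conversely, if $1+\mu m_n>0$, this value of $u$ gives an equilibrium. This proves the statements about equilibria in (b) and (c).

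For the dynamics we use a change of time, of the kind that relates Lotka--Volterra and replicator equations \cite{hs}. Define $u(\tau)$ and $t(\tau)$ by
\[
\frac{\mathrm du}{\mathrm d\tau}=1-u\,\big(1+\mu\ip\one{X(\tau)}\big),\qquad u(0)=1,\qquad t(\tau)=\int_0^\tau\frac{\mathrm d\tau'}{u(\tau')}.
\]
The equation for $u$ is linear, and its solution is positive for all $\tau\ge0$. Set $x(t(\tau))=u(\tau)X(\tau)$. Then
\[
\frac{\mathrm d}{\mathrm dt}\log x=\frac{\mathrm du}{\mathrm d\tau}\one+u\,(\one-X+WX)=\one-x+Wx-\mu\ip\one x\one,
\]
so $x$ is the solution of \eqref{eq:LV}. Recall that $\ip\one{X(\tau)}\to m_n$. If $1+\mu m_n>0$, then $u(\tau)\to1/(1+\mu m_n)$ and $t(\tau)\to\infty$, which proves (b). If $1+\mu m_n<0$, then $u(\tau)$ grows exponentially. Thus $t(\infty)<\infty$ while $\|x\|\to\infty$, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Step 1 of the proof of Lemma~\ref{lem:count} is valid for every $g>0$. Equilibria with $\|x\|\le R$ contribute only to the terms of \eqref{eq:sum} with $a\ge1/(egR)$. For $g\ge\sqrt2$ and $a>0$ we have $\E(a+Z)_+^2>1/2\ge g^{-2}$. The arguments of Step 2 for $a>0$ therefore make $\Theta$ negative at every $(a,\varphi)$, with no exceptional point. The tail bound for large positive $a$ and the compactness argument of Step 3 show that the expected number of these equilibria is exponentially small.
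\end{proof}

\end{document}
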